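# Model-based Halfspace Depth beyond Gaussian Processes: A Formula down to Exponentially Small Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian process, the halfspace depth of a curve is an explicit function of its norm in the reproducing kernel Hilbert space (RKHS). Zhao, Xu, Yang and Wu (2019) suggested that this relation extends to all second-order processes, and separately introduced a family of modified RKHS norms. We find the relation that holds as the number $d$ of linear features grows. For a symmetric process $f$, in all but an exponentially small fraction of directions, the depth at RKHS norm $r$ is asymptotically $\inf_A \mathbb P(\|f\|_A Z\ge r)$. Here $Z$ is standard normal and $\|\cdot\|_A$ ranges over normalized modified RKHS norms. A skewed process needs one additional linear term. No independence, mixing or convexity is assumed. Under bounded kurtosis and a continuity condition, the error is uniformly small. If the projections have Gaussian-type tails up to an arbitrary random amplitude, the formula holds in relative terms down to depth $e^{-o(d)}$, and this range is sharp. We also obtain a necessary and sufficient condition for the Gaussian formula.

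## 1 Introduction

The halfspace depth of a point is the smallest probability of a halfspace containing it (Tukey, 1975). It is affine invariant and is the prototype for the axioms of Zuo and Serfling (2000). Its definition is a nonconvex minimization over all directions, and its value is known for few distributions.

For functional data, Zhao et al. (2019) proposed to compute depth from the generative model. They treated the halfspace depth over a finite-dimensional set of directions as an *inner-product-based* depth. For a finite-dimensional Gaussian process with covariance $K$, it equals

$$1-\Phi(\|f_{obs}\|_{\mathbb H_K}).\tag{1}$$

They also built *norm-based* depths from weighted, or modified, RKHS norms.

Two questions remain. 1) Their Remark 5 asserts that the calculation behind (1) carries over to any second-order process. That calculation requires all standardized projections to have the same law, which fails already for independent Laplace scores. What replaces (1), and which higher-order features of the model enter? 2) The depth of an observed curve typically tends to zero as more directions are used. Is there a formula that remains accurate at such small values?

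In this paper we answer both questions for generic curves, as the number $d$ of features grows. The answer has three parts.

1. The halfspace depth is determined by the joint laws of one linear functional and one modified RKHS norm, through a variational formula (Theorem 1).
2. For symmetric models with Gaussian-type tails and an arbitrary random amplitude, the same formula is accurate in relative terms at all subexponential depths (Theorem 2). It can fail at every exponential scale.
3. Under the assumptions of Theorem 1, formula (1) is asymptotically correct exactly when the process is symmetric and its modified norms obey a law of large numbers (Theorem 3).

### 1.1 Related work on halfspace depth

Closed forms are available when all projections agree in law up to scale. See Massé and Theodorescu (1994), the survey of Nagy et al. (2019), and Kuelbs and Zinn (2013) for Gaussian and stable processes. Dutta et al. (2011) and Chakraborty and Chaudhuri (2014) proved degeneracy in infinite dimensions, which Yeon et al. (2025) avoid by restricting the directions. Singha et al. (2025) study the tails of the depth in fixed dimension.

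In high dimensions, the results known to us use convexity or independence. Depth regions of symmetric convex bodies are comparable to the ellipsoid of inertia (Milman and Pajor, 1989). For log-concave and product measures, the depth has been related to the Cramér transform (Brazitikos et al., 2024; Brazitikos and Pafis, 2026; Pafis, 2026). We allow general dependence, and the limit need not be Gaussian.

Typical projections are described by Diaconis and Freedman (1984) and Reeves (2017), and conditional moments given a typical projection by Hall and Li (1993) and Leeb (2013). Jiang et al. (2019) treat inner products of independent log-concave vectors. These results do not determine the depth, since the minimizing direction may be atypical.

Our proofs borrow three ideas. Decomposing a law through a weak Gaussian observation follows Eldan (2020) and El Alaoui and Montanari (2022). Recovering a function from a copy of its argument that carries little information is in the spirit of Katz and Trevisan (2000). Finding a stable extreme point by maximizing a quadratic goes back to Straszewicz (1935).

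Section 2 gives the definitions, Section 3 the theorems, and Section 4 the examples. Section 5 concludes. All proofs are in the appendices.

## 2 Model-Based Halfspace Depth

### 2.1 Depth within a second-order model

Let $f=\sum_p f_p\phi_p$ be the Karhunen–Loève expansion of a zero-mean process, with $\mathbb Ef_p^2=\lambda_p>0$. Put

$$X=(f_1/\sqrt{\lambda_1},\dots,f_d/\sqrt{\lambda_d}),$$

and let $x$ be the same vector computed from $f_{obs}$. The Euclidean norm $|x|$ is the RKHS norm of the truncated curve. Any other $d$ linear features, such as values on a grid, may be used instead.

**Definition 1 (Halfspace depth).**
$$D(x)=\inf_{|u|=1}\mathbb P(\langle X,u\rangle\ge\langle x,u\rangle).$$

This is the inner-product-based depth of Zhao et al. with $\mathcal G=\operatorname{span}(\phi_1,\dots,\phi_d)$.

Throughout, $g\sim N(0,I_d)$ and $Z\sim N(0,1)$ are independent of each other and of $X$. The vector $\theta=g/|g|$ is uniform on the sphere. We write $\bar\Phi=1-\Phi$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

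### 2.2 The profile induced by modified RKHS norms

For a positive semidefinite matrix $A$, let $\|f\|_A=|AX|$. If $A=\operatorname{diag}(a_p)$, then $\|f\|_A^2=\sum_{p\le d}a_p^2f_p^2/\lambda_p$ is the squared modified norm of Zhao et al. We allow the weights to act in any orthonormal basis.

**Definition 2 (Depth profile).** For $r\ge0$,
$$\Psi(r)=\inf\Big\{\mathbb P\big(\langle X,v\rangle+|AX|Z\ge r\big):\ v\in\mathbb R^d,\ A\succeq0,\ \operatorname{tr}A=\sqrt d\Big\}.$$

**Remark 1:** The variable $\langle X,v\rangle+|AX|Z$ has the law of $\langle X,v+Ag\rangle$. Thus $\Psi$ describes halfspaces whose normal vector is an affine function of the curve being tested. Our theorems say that no nonlinear choice does asymptotically better.

**Remark 2:** Shifting a centered normal variable increases its absolute value stochastically. Hence, if $X$ is symmetric and $t>0$,
$$\mathbb P(\langle X,v\rangle+|AX|Z\ge t)\ge\mathbb P(|AX|Z\ge t).\tag{2}$$
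For symmetric processes and $r>0$, the profile therefore reduces to
$$\Psi(r)=\inf_{A\succeq 0,\ \operatorname{tr}A=\sqrt d}\ \mathbb E\,\bar\Phi\big(r/\|f\|_A\big).$$

**Remark 3:** By rescaling, for all $v$ and $A\succeq0$,
$$\mathbb P(\langle X,v\rangle+|AX|Z\ge t)\ge\Psi(r)\quad\text{whenever } t\le r\operatorname{tr}A/\sqrt d.\tag{3}$$
For $A=0$, use $(Nv,I/\sqrt d)$ in Definition 2 and let $N\to\infty$.

## 3 Asymptotic Form of the Depth

### 3.1 Depth of central curves

**Assumption 1.** There are $\kappa\ge1$ and a nondecreasing function $\Omega$ with $\Omega(0+)=0$ such that, for all unit $u$, real $t$ and $s>0$,
$$\mathbb E\langle X,u\rangle^4\le\kappa,\qquad \mathbb P(|\langle X,u\rangle-t|\le s)\le\Omega(s).$$

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\kappa,\Omega)>0$ such that, under Assumption 1 and for $d\ge1/\delta$,*
$$\sup_{r\ge0}|D(r\theta)-\Psi(r)|\le\varepsilon$$
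*with probability at least $1-e^{-\delta d}$ over $\theta$.*

Concentration of measure alone shows that $D(r\theta)$ is close to some function of $r$. The content of the theorem is the identification of that function.

### 3.2 Depth of outlying curves

An observed curve has $|x|$ of order $\sqrt d$, where an additive error bound says little. The next result gives relative accuracy.

**Assumption 2.** $X=S\Xi$ for a random variable $S>0$. Given $S$, the vector $\Xi$ is symmetric and, for some fixed $\kappa\ge1$,
$$\bar\Phi(\kappa t)\le\mathbb P(\langle\Xi,u\rangle>t\mid S)\le\bar\Phi(t/\kappa)\qquad(|u|=1,\ t\ge0).$$

The law of $S$ is unrestricted. The vector $\Xi$ may be any mixture of centered Gaussians with covariances between $\kappa^{-2}I$ and $\kappa^2I$. It may also be any symmetric sub-Gaussian vector plus independent Gaussian noise of fixed variance.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,\kappa)>0$ such that, under Assumption 2 and for $d\ge1/\delta$, the following holds with probability at least $1-e^{-\delta d}$ over $\theta$. For all $r>0$,*
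$$(1-\varepsilon)\Psi\big((1+\varepsilon)r\big)-e^{-\delta d}\ \le\ D(r\theta)\ \le\ (1+\varepsilon)\Psi\big((1-\varepsilon)r\big)+e^{-\delta d}.$$

**Remark 4:** Under Assumption 2, $D(r\theta)\ge\mathbb P(SZ>\kappa r)$. If $S$ has a fixed unbounded law, this is $e^{-o(d)}$ for $r=O(\sqrt d)$. Theorem 2 then reaches the scale of observed curves.

**Remark 5:** Neither theorem requires $X$ to have identity covariance. If $\|M\|$ and $\|M^{-1}\|$ are bounded, we may apply them to $M^{-1}X$ and obtain the depth of $rM\theta$. This covers Gaussian test curves with any comparable covariance.

### 3.3 When the covariance determines the depth

**Theorem 3.** *Suppose that the Karhunen–Loève scores of $f$ satisfy Assumption 1 for all $d$, with the same $\kappa$ and $\Omega$. The following are equivalent.*

*(i) For all matrices $M_d$ with $\|M_d\|$ and $\|M_d^{-1}\|$ bounded, $D(M_d\theta)-\bar\Phi(|M_d\theta|)\to0$ in probability.*

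*(ii) The processes $f$ and $-f$ have the same law, and*
$$\sup_{0\preceq Q\preceq I}\ d^{-1}\,\mathbb E\big|X^\top QX-\operatorname{tr}Q\big|\to0.\tag{4}$$

Condition (4) is the one under which Yaskov (2016) derives the Marchenko–Pastur law. Independent Laplace scores, used in Simulation 3 of Zhao et al., satisfy Assumption 1 and (ii). Exceptional directions do occur in that model, since $D(e_1)\le\frac12e^{-\sqrt2}<\bar\Phi(1)$.

### 3.4 A comparison theorem

Theorems 1 and 2 rest on a statement about arbitrary sets of directions. For a nonempty compact subset $L$ of the unit ball, put
$$h_L(z)=\max_{u\in L}\langle z,u\rangle,\qquad w(L)=\mathbb Eh_L(g)/\sqrt d.$$

**Theorem 4.** *Let $\eta\in(0,1)$. To each such $L$ one can assign a random vector $U\in L$ and a matrix $A\succeq0$, with $\operatorname{tr}A\ge(w(L)-2\eta)\sqrt d$, having the following property. For $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is $\delta>0$, depending only on $(\eta,\varepsilon,\kappa)$, such that for $d\ge1/\delta$ and every $X$ independent of $U$:*

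*(a) If $\mathbb E\langle X,u\rangle^4\le\kappa$ for all unit $u$, then for all real $t$,*
$$\mathbb P(\langle X,U\rangle>t-\varepsilon)\ge\inf_v\mathbb P(\langle X,v\rangle+|AX|Z\ge t)-\varepsilon.$$

*(b) If Assumption 2 holds with $S=1$, and $|u|\ge\kappa^{-2}$ on $L$, then for all $t>0$,*
$$\mathbb P(\langle X,U\rangle>t)\ge(1-\varepsilon)\,\mathbb P\big(|AX|Z\ge(1+\varepsilon)t\big)-e^{-\delta d}.$$

We apply this to the generally nonconvex set of normals of halfspaces with small probability. The pair $(U,A)$ depends only on $L$ and $\eta$, which lets us condition on the amplitude.

## 4 Examples

Details for Examples 2–4 are given in Appendix F.

**Example 1 (Phase variability).** Let $f=W\circ\gamma$, where $W$ is a Brownian motion and $\gamma$ is an independent warping function. On the two halves of $[0,1]$, let $\gamma$ have slopes $(2-b,b)$ or $(b,2-b)$ with equal probability. For even $d$, take the grid features
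$$X_p=\sqrt d\,\{f(p/d)-f((p-1)/d)\}.$$
The covariance is that of Brownian motion, and most projections are asymptotically standard normal. However, taking $A$ proportional to the projection onto the first half of the coordinates gives
$$\limsup_d\Psi(r)\le\tfrac12\bar\Phi\big(r/\sqrt{4-2b}\big)+\tfrac12\bar\Phi\big(r/\sqrt{2b}\big).$$
For $b=0.005$ and $r=0.3$ this is below $0.23$, whereas (1) gives $0.38$. Normality of typical projections is therefore not enough for (1).

**Example 2 (Observed curves).** Let $f=S\cdot W\circ\gamma$ with $S$, $W$ and $\gamma$ independent. Suppose that $\dot\gamma$ is continuous with values in $[1/\kappa,\kappa]$, and that $\mathbb P(S>s)=s^{-q}$ for $s\ge1$, where $q>2$. Let $f_{obs}$ be an independent copy of $f$, with local volatility $\sigma_{obs}=S_{obs}\sqrt{\dot\gamma_{obs}}$. With grid features,
$$d^{q/2}D(x)\ \to\ \mathbb EZ_+^q\cdot\inf\Big\{\mathbb E\Big(\int_0^1a^2\,d\gamma\Big)^{q/2}:\ a\ge0,\ \int_0^1a\,\sigma_{obs}=1\Big\}$$
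in probability. The depth collapses to zero, but after rescaling it has a positive, nonconstant limit, which ranks curves by amplitude and phase.

**Example 3 (The range of Theorem 2 is sharp).** Let $X_p=(\varsigma_p+Z_p)/\sqrt2$, with independent random signs $\varsigma_p$ and standard normal $Z_p$. Assumption 2 holds with $S=1$. For every $\rho>0$ there is $\varepsilon>0$ such that, at $r=\rho\sqrt d$, the ratio $D(r\theta)/\Psi((1+\varepsilon)r)$ is exponentially small with probability tending to one. Hence $\delta$ cannot be chosen independently of $\varepsilon$.

**Example 4 (Second moments do not suffice).** Let $X=\sqrt{(1-b^2)d}\,\varsigma e_J+bg'$. Here the sign $\varsigma$, the uniform index $J$ and the standard Gaussian vector $g'$ are independent. The covariance is $I$, and all unit projections have density at most $1/b$. For small fixed $b$, the conclusion of Theorem 1 fails at $r=2$.

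## 5 Summary and Future Works

We have expressed the halfspace depth of a non-Gaussian process through its modified RKHS norms. For symmetric processes, higher-order structure matters only through the laws of these norms. Under Assumption 2 this remains true until the depth is exponentially small in $d$.

The results are asymptotic, and the constants from our proofs are not practical. They concern generic test curves and do not describe every curve. It remains open whether Theorem 2 extends to skewed models and non-Gaussian test curves, and how well $\Psi$ can be estimated when the sample size is comparable to $d$.

# Supplement

## A Standard facts

Below, $I(\cdot\,;\cdot)$ is mutual information and $H(\cdot\|\cdot)$ is relative entropy.

**(S1)** If $\psi$ is 1-Lipschitz, then $\mathbb P(|\psi(\theta)-\mathbb E\psi(\theta)|>s)\le2e^{-cds^2}$. By uniform Lipschitz approximation, bounded functions with a given modulus of continuity also concentrate exponentially.

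**(S2)** For any random vector $Y$, on an extended space there is a standard Gaussian $g'$, independent of $Y$, with $\mathbb E|g-g'|^2\le2I(g;Y)$. This is the transportation inequality of Talagrand (1996), applied given $Y$. Also, observing a vector of norm at most $a$ in independent $N(0,\sigma^2I)$ noise adds at most $a^2/(2\sigma^2)$ to the mutual information.

**(S3)** Suppose that $\mathbb E_Pe^{\langle X,u\rangle}\le e^{\kappa^2|u|^2/2}$ for all $u\in\mathbb R^d$. This holds under Assumption 2 with $S=1$. Gaussian integration gives $\mathbb E_Pe^{|X|^2/(4\kappa^2)}\le2^{d/2}$, so $P(|X|^2>8\kappa^2d)\le e^{-d}$. The entropy inequality $\mathbb E_Q\psi\le H(Q\|P)+\log\mathbb E_Pe^\psi$ then gives
$$|\mathbb E_QX|^2\le2\kappa^2H(Q\|P),\qquad\mathbb E_Q|X|^2\le4\kappa^2\{H(Q\|P)+d\}.$$

**(S4)** A Gaussian vector $G$ with any mean and $\mathbb E|G|^2=1$ satisfies $\mathbb P(|G|\le s)\le2s$. Indeed, diagonalizing gives $\mathbb Ee^{-\lambda|G|^2}\le(1+2\lambda)^{-1/2}$, and we take $\lambda=1/(2s^2)$.

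## B Proof of Theorem 4

### B.1 A stable choice of direction

**Lemma 1.** *There is a Borel map $U:\mathbb R^d\to L$ with the following properties. Put $\bar U(y)=\mathbb EU(g+y)$, $v=\bar U(0)$ and $B=\nabla\bar U(0)=\mathbb E[U(g)g^\top]$.*

*(i) $\operatorname{tr}B\ge(w(L)-2\eta)\sqrt d$ and $\|B\|\le1/(\eta\sqrt d)$.*

*(ii) For all $y$, $|\bar U(y)-v|\le|y|/(\eta\sqrt d)$ and $\|\nabla\bar U(y)-B\|_F\le2|y|/(\eta\sqrt d)$.*

*(iii) If $g'$ is standard Gaussian and independent of $Y$, then $B_Y=\mathbb E[U(g)g'^\top\mid Y]$ satisfies $\mathbb E\|B_Y-B\|_F^2\le4\,\mathbb E|g-g'|/(\eta\sqrt d)$.*

**Proof:** The continuous function
$$\mathcal F(M,b)=\mathbb Eh_L(Mg+b)-\frac{\|M-I/\sqrt d\|_F^2}{2\eta}-\frac{|b|^2}{8\eta}$$
tends to $-\infty$ at infinity. Let $(M,b)$ maximize it. Let $U(z)$ be the lexicographically first maximizer of $\langle u,Mz+b\rangle$ over $L$.

Call $(v',B')$ *attainable* if $v'=\mathbb EU'$ and $B'=\mathbb E[U'g'^\top]$ for some $L$-valued $U'$ and standard Gaussian $g'$. Bessel's inequality gives $|v'|^2+\|B'\|_F^2\le1$. Moreover, for all $(M',b')$,
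$$\langle B',M'\rangle+\langle v',b'\rangle\le\mathbb Eh_L(M'g+b').$$
Subtract the two penalties and maximize over $(M',b')$. This gives
$$\mathcal Q(v',B'):=\frac{\operatorname{tr}B'}{\sqrt d}+\frac\eta2\|B'\|_F^2+2\eta|v'|^2\le\max\mathcal F.$$
For the pair $(v,B)$, the value $\max\mathcal F$ is attained at $(M',b')=(M,b)$. Hence $(v,B)$ maximizes $\mathcal Q$ among attainable pairs, and
$$M=I/\sqrt d+\eta B,\qquad b=4\eta v.$$
Expanding $\mathcal Q$ around $(v,B)$, we find that every attainable pair satisfies
$$\frac\eta2\|B'-B\|_F^2+2\eta|v'-v|^2\le\langle B-B',M\rangle+\langle v-v',b\rangle.\tag{5}$$

Taking $U'$ to maximize $\langle u,g\rangle$ shows that $\mathcal Q(v,B)\ge w(L)$. The quadratic terms of $\mathcal Q$ total at most $2\eta$, which proves the trace bound.

Next take $U'=U(g+y)$ and $g'=g$, so that $(v',B')=(\bar U(y),\nabla\bar U(y))$. By optimality,
$$\langle U(g)-U(g+y),M(g+y)+b\rangle\le0.$$
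The right side of (5) is therefore at most $\langle\bar U(y)-v,My\rangle$. It follows that $|\bar U(y)-v|\le|My|/(2\eta)$. Letting $y\to0$ gives
$$\|B\|\le\frac{\|M\|}{2\eta}\le\frac1{2\eta\sqrt d}+\frac{\|B\|}2.$$
This proves (i) and $\|M\|\le2/\sqrt d$. Both bounds in (ii) now follow from (5).

For (iii), the pair $(\mathbb E[U(g)\mid Y],B_Y)$ is almost surely attainable. The right side of (5) then has expectation $\mathbb E\langle U(g),M(g-g')\rangle\le2\,\mathbb E|g-g'|/\sqrt d$. ∎

In Theorem 4 we take $U=U(g)$ and $A=(BB^\top)^{1/2}$. Then $\operatorname{tr}A\ge\operatorname{tr}B$ and $|AX|=|B^\top X|$.

### B.2 Proof of part (a)

**Lemma 2.** *Let $\mathbb E\langle X,u\rangle^4\le\kappa$ for all unit $u$, let $\epsilon\in(0,1)$, and let $d\ge d_0(\kappa,\epsilon)$. There is a random vector $Y$, with $(g,Y)$ independent of $(X,Z)$ and $I(g;Y)\le\epsilon d$, for which the following holds. Put $m=\mathbb E[U\mid Y]$ and $\Sigma=\operatorname{Cov}(U\mid Y)$. The characteristic functions of*
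$$V=\langle X,U\rangle\quad\text{and}\quad V^*=\langle X,m\rangle+|\Sigma^{1/2}X|Z$$
*differ by at most $\epsilon$ on $[-1/\epsilon,1/\epsilon]$.*

**Proof:** Fix a large integer $k$ and put $\sigma^2=k/(\epsilon d)$. Let $y_j=U+\sigma g_j$ with new independent standard Gaussian vectors $g_j$, and let $Y_j=(y_1,\dots,y_j)$. By (S2), $I(g;Y_j)\le\epsilon d$ for $0\le j\le k$.

Let $m_j$ and $\Sigma_j$ be the mean and covariance of $U$ given $Y_j$. Given $(X,Y_j)$, the variable $V$ has mean $\mu_j=\langle X,m_j\rangle$ and variance $s_j=X^\top\Sigma_jX$. Both $\mu_j$ and $s_j+\mu_j^2$ are martingales with second moments at most $\kappa$. For some $j<k$, both increments from $j$ to $j+1$ have second moment at most $2\kappa/k$. Consequently
$$\mathbb E|\mu_{j+1}-\mu_j|+\mathbb E|s_{j+1}-s_j|\le C_\kappa k^{-1/2}.\tag{6}$$
Take $Y=Y_j$.

Fix $|\omega|\le1/\epsilon$ and a complex function $\xi=\xi(X,Y_j)$ with $|\xi|\le\mathbf 1\{|X|^2\le kd\}$. Write $\mathbb E_X$ for integration over $X$ alone, and define
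$$G=\mathbb E_X[\xi Xe^{i\omega V}],\qquad N=i\omega\,\mathbb E_X[\xi XX^\top e^{i\omega V}],$$
$$\hat G=\mathbb E_X\big[\xi X\exp\{i\omega\langle X,y_{j+1}\rangle+\omega^2\sigma^2|X|^2/2\}\big].$$
The Hermite expansion in $g_{j+1}$ reads $\hat G=G+\sigma Ng_{j+1}+\mathcal R$.

Let $X'$ be an independent copy of $X$, and put $z=\omega^2\sigma^2\langle X,X'\rangle$. A Gaussian covariance calculation gives
$$\mathbb E|\mathcal R|^2\le\mathbb E\big[|\langle X,X'\rangle|\,(e^z-1-z)\,\mathbf 1\{|X|^2,|X'|^2\le kd\}\big].$$
On this event $|z|\le k^2/\epsilon^3$, so $e^z-1-z\le C_{k,\epsilon}\langle X,X'\rangle^2/d^2$. Since $\mathbb E\langle X,X'\rangle^4\le\kappa^2d^2$, we get $\mathbb E|\mathcal R|^2\le C_{k,\epsilon,\kappa}\,d^{-1/2}$.

Extend the inner product bilinearly to complex vectors. The vector $\hat G$ is a function of $Y_{j+1}$, so $\mathbb E\langle U-m_{j+1},\hat G\rangle=0$. By Bayes' formula, the Jacobian of $m_{j+1}$ in $y_{j+1}$ is $\Sigma_{j+1}/\sigma^2$. Gaussian integration by parts, with $(U,Y_j)$ fixed, gives
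$$\sigma\,\mathbb E\langle U-m_{j+1},Ng_{j+1}\rangle=-\mathbb E\operatorname{tr}(N\Sigma_{j+1}).$$
Combining these identities,
$$\big|\mathbb E[\xi(V-\mu_{j+1}-i\omega s_{j+1})e^{i\omega V}]\big|=\big|\mathbb E\langle U-m_{j+1},\mathcal R\rangle\big|\le C_{k,\epsilon,\kappa}\,d^{-1/4}.$$

Put $\Delta(\omega)=\mathbb E[(V-\mu_j-i\omega s_j)e^{i\omega V}\mid X,Y]$. Use (6) and optimize the phase of $\xi$ to obtain
$$\mathbb E\big[|\Delta(\omega)|\mathbf 1\{|X|^2\le kd\}\big]\le C_\kappa\epsilon^{-1}k^{-1/2}+C_{k,\epsilon,\kappa}\,d^{-1/4}.$$
The function $\chi(\omega)=\mathbb E[e^{i\omega V}\mid X,Y]$ solves $\chi'=(i\mu_j-\omega s_j)\chi+i\Delta$ with $\chi(0)=1$. Since $s_j\ge0$, for $\omega\ge0$ we have
$$\big|\chi(\omega)-e^{i\omega\mu_j-\omega^2s_j/2}\big|\le\int_0^\omega|\Delta|.$$
Negative $\omega$ follow by conjugation. Finally, $\mathbb P(|X|^2>kd)\le\sqrt\kappa/k$. Take expectations, choose $k$ large, and then choose $d$ large. ∎

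To prove (a), take $Y$ from Lemma 2 and $g'$ from (S2). Lemma 1(iii) gives $\mathbb E\|B_Y-B\|_F^2\le4\sqrt{2\epsilon}/\eta$, and Bessel's inequality gives $\Sigma\succeq B_YB_Y^\top$. With a new standard Gaussian $g''$, put
$$v^*=m+(\Sigma-B_YB_Y^\top)^{1/2}g''.$$
Then $V^*$ has the law of $\langle X,v^*\rangle+|B_Y^\top X|Z$. This differs from $\langle X,v^*\rangle+|AX|Z$ by a variable with second moment at most $4\sqrt{2\kappa\epsilon}/\eta$.

All these laws have bounded second moments. By tightness and Lévy's continuity theorem, the Lévy distance between $V$ and $\langle X,v^*\rangle+|AX|Z$ is less than $\varepsilon$ once $\epsilon$ is small in terms of $(\eta,\varepsilon,\kappa)$. Since $v^*$ is independent of $(X,Z)$, conditioning on it proves (a). ∎

### B.3 Proof of part (b)

The key estimate says that $\bar U$ responds linearly to shifts of size $o(\sqrt d)$, even if the shift depends on $X$ and $X$ is conditioned on a rare event.

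**Lemma 3.** *Let $X$ satisfy the hypothesis of (S3), and let $0<\rho\le1$. Let $F$ be an event determined by $X$ with $\mathbb P(F)\ge e^{-\rho^2d}$. If $y=y(X)$ satisfies $|y|\le\rho\sqrt d$, then*
$$\big|\mathbb E[\langle X,\bar U(y)-v-By\rangle\mid F]\big|\le C_{\kappa,\eta}\,\rho^{4/3}\sqrt d.$$

**Proof:** Work conditionally on $F$, and write $R=\bar U(y)-v-By$. By Lemma 1, both $|R|$ and $\|\nabla\bar U(y)-B\|_F$ are at most $2\rho/\eta$.

Let $\sigma=\rho^{2/3}$ and $\zeta=y+\sigma g'$, with a new standard Gaussian $g'$. Define the following function of $\zeta$ alone:
$$\hat R=\mathbb E_gU\big(\zeta+\sqrt{1-\sigma^2}\,g\big)-v-B\zeta.$$
For fixed $X$, let $\sum_jU_j$ be the Hermite expansion of $U(y+\cdot)$. Mehler's formula gives
$$\hat R=R+\sigma(\nabla\bar U(y)-B)g'+\sum_{j\ge2}\sigma^jU_j(g').$$
Since $|U|\le1$ and $\rho\le\sigma\le1$,
$$\mathbb E|\hat R-R|^2\le4\sigma^2\rho^2/\eta^2+\sigma^4\le C\rho^{8/3},\qquad\mathbb E|\hat R|^2\le C\rho^2.$$

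Consider the law of $X$ given $F$ and $\zeta$. Its expected relative entropy with respect to the original law of $X$ is
$$I(X;\zeta)+\log\frac1{\mathbb P(F)}\le\frac{\rho^2d}{2\sigma^2}+\rho^2d\le2\rho^{2/3}d.$$
By (S3), $\mathbb E|\mathbb E[X\mid\zeta]|^2\le C\rho^{2/3}d$ and $\mathbb E|X|^2\le Cd$. Now apply the Cauchy–Schwarz inequality to both terms of
$$\mathbb E\langle X,R\rangle=\mathbb E\langle\mathbb E[X\mid\zeta],\hat R\rangle+\mathbb E\langle X,R-\hat R\rangle.\qquad∎$$

We now prove (b). Constants $C$ and $c$ depend only on $(\eta,\varepsilon,\kappa)$. Put
$$\pi(t)=\mathbb P(\langle X,U\rangle>t),\qquad p(t)=\mathbb P(|AX|Z\ge t).$$
The hypotheses give $\pi(t)\ge\bar\Phi(\kappa^3t)$. By Lemma 1(i) and (S3), $\mathbb P(|AX|>C_1)\le e^{-d}$ for a constant $C_1$.

*Large $t$.* Let $1\le t\le\delta_1\sqrt d$, with $\delta_1$ to be chosen, and put $\tau=(1+\varepsilon/2)t$. If $p(\tau)\le\bar\Phi(\kappa^3t)$ there is nothing to prove. We may therefore assume $p(\tau)\ge e^{-Ct^2}$.

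Choose an integer $J\le Ct$ with $\bar\Phi(J)\le p(\tau)/2$. Split $\{0<Z\le J\}$ into unit intervals. For some $\lambda\in\{1,\dots,J\}$,
$$\mathbb P(\lambda|AX|\ge\tau)\,\bar\Phi(\lambda-1)\ge p(\tau)/(2J).$$
Let $F=\{\lambda|AX|\ge\tau,\ \langle X,v\rangle\ge0\}$. Symmetry and the bound $\bar\Phi(\lambda-1)\le e^{\lambda-\lambda^2/2}$ give
$$\mathbb P(F)\,e^{-\lambda^2/2}\ge e^{-Ct}p(\tau)\ge e^{-C't^2}.\tag{7}$$

On $F$ set $y=\lambda B^\top X/|B^\top X|$, so that $|y|=\lambda$ and $\langle X,v+By\rangle\ge\tau$. Off $F$ set $y=0$. Let $P$ be the law of $(X,g)$, and let $Q$ be the law of $(X,g+y)$ given $F$. Write $V(x,z)=\langle x,U(z)\rangle$.

By (7), Lemma 3 applies with $\rho=Ct/\sqrt d$. For small enough $\delta_1$, it gives
$$\mathbb E_QV\ge\tau-C\delta_1^{1/3}t\ge(1+\varepsilon/4)t.$$
Also $H(Q\|P)=\log(1/\mathbb P(F))+\lambda^2/2\le Ct^2$. Under $P$, the scalar $V$ satisfies the hypothesis of (S3) in dimension one, so $\mathbb E_QV^2\le Ct^2$. The Cauchy–Schwarz inequality applied to $(V-t)_+$ now gives $Q(V>t)\ge c$.

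Under $Q$ we have $dQ/dP=\mathbb P(F)^{-1}e^{\lambda^2/2+\lambda Z'}$ with $Z'$ standard normal. Discard an event $\{Z'>C\}$ of probability at most $c/2$. Then (7) yields
$$\pi(t)\ge\frac c2\,\mathbb P(F)\,e^{-\lambda^2/2-C\lambda}\ge e^{-Ct}p(\tau).$$
The function $e^{s^2/2}\bar\Phi(s)$ is decreasing. Using this on $\{|AX|\le C_1\}$ gives
$$p((1+\varepsilon)t)\le e^{-ct^2}p(\tau)+e^{-d}.$$
Hence (b) holds for $t_1\le t\le\delta_1\sqrt d$, where $t_1$ is a constant.

*Very large $t$.* If $t>\delta_1\sqrt d$, then $p(t)\le\bar\Phi(t/C_1)+e^{-d}\le e^{-\delta d}$ for small $\delta$, and (b) is trivial.

*Bounded $t$.* Define $t_0$ by $\bar\Phi(\kappa^3t_0)=(1-\varepsilon)/2$. For $t\le t_0$, (b) follows from $p\le1/2$. For $t_0\le t\le t_1$, apply (a) with moment bound $3\kappa^4$ and accuracy $\varepsilon\min\{t_0,\bar\Phi(\kappa^3t_1)\}$. Together with (2), this gives $\pi(t)\ge p((1+\varepsilon)t)-\varepsilon\pi(t)$, which implies (b). ∎

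## C Proof of Theorem 1

Chebyshev's inequality bounds both $D(r\theta)$ and $\Psi(r)$ by $\sqrt\kappa/r^2$. It therefore suffices to treat $r\le R$ for fixed $R$.

We have $|D(x)-D(x')|\le\Omega(|x-x'|)$. By (S1) and a finite grid in $r$, the function $D(r\theta)$ is uniformly close to $\mu(r)=\mathbb ED(r\theta)$ outside a set of exponentially small measure. It remains to show that $\mu(r)-\Psi(r)\to0$, uniformly in $r\le R$ and in the law of $X$.

*Upper bound.* Rescale any pair in Definition 2 so that $|v|^2+\|A\|_F^2=1$, and let $u=v+Ag$. The probability in that definition becomes $\mathbb P(\langle X,u\rangle\ge r\operatorname{tr}A/\sqrt d)$.

Since $\operatorname{Var}\langle g,u\rangle\le2$ and $\mathbb E|\theta-g/\sqrt d|^2\le2/d$, we have
$$\mathbb E\big|\langle\theta,u\rangle-\operatorname{tr}A/\sqrt d\big|\le3/\sqrt d.$$
By (S4), $|u|>d^{-1/8}$ except with probability $2d^{-1/8}$. Using the direction $u$ in Definition 1 gives
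$$\mu(r)\le\Psi(r)+\Omega(Rd^{-1/8})+5d^{-1/8}.$$

*Lower bound.* Fix $\eta\in(0,1)$. For $s\in\eta\mathbb Z$, define the compact set
$$L_s=\{|u|=1:\ \mathbb P(\langle X,u\rangle>rs)\le\mu(r)+\eta+\Omega(R\eta)\}.$$
For large $d$, we have $D(r\theta)<\mu(r)+\eta$ with probability at least $1/2$. For such $\theta$, choose a unit $u$ witnessing this inequality, and round $\langle\theta,u\rangle$ down to $s\in\eta\mathbb Z$. Then $u\in L_s$ and $h_{L_s}(\theta)\ge s$.

At most $4/\eta$ values of $s$ occur. For one of them, $\mathbb P(h_{L_s}(\theta)\ge s)\ge\eta/8$. By (S1), $w(L_s)\ge s-\eta$ for large $d$.

Apply Theorem 4(a) to $L_s$ with $\varepsilon=\eta$ and $t=r(s-3\eta)$. By (3),
$$\Psi(r)-\eta\le\mathbb P\big(\langle X,U\rangle>r(s-3\eta)-\eta\big)\le\mu(r)+\eta+2\,\Omega((3R+1)\eta).$$
The last step uses $U\in L_s$ and Assumption 1. Let $\eta\to0$. ∎

## D Proof of Theorem 2

Write $\beta=1+\varepsilon$. For $0<\alpha<1/2$, define $t_\alpha>0$ by $\mathbb P(SZ>\kappa t_\alpha)=\alpha$, and let
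$$L_\alpha=\{u:\ \mathbb P(\langle X,u\rangle>t_\alpha)\le\alpha\}.$$
This set is closed. By Assumption 2, it lies between the centered balls of radii $\kappa^{-2}$ and $1$. Thus $w_\alpha=w(L_\alpha)\ge1/(2\kappa^2)$. Put $r_\alpha=t_\alpha/w_\alpha$.

*Step 1: the radius of the central region.* If $h_{L_\alpha}(x)>t_\alpha$, then $D(x)\le\alpha$. If $D(x)<\alpha$, then by symmetry a witnessing direction has $\langle x,u\rangle>0$. Rescaling it shows that $h_{L_\alpha}(x)\ge t_\alpha$.

By (S1), for large $d$ we have $w_\alpha/\beta<h_{L_\alpha}(\theta)<\beta w_\alpha$ except with probability $2e^{-cd}$, where $c=c(\varepsilon,\kappa)$. For such $\theta$,
$$r\le r_\alpha/\beta\ \Rightarrow\ D(r\theta)\ge\alpha,\qquad r\ge\beta r_\alpha\ \Rightarrow\ D(r\theta)\le\alpha.\tag{8}$$

*Step 2: an upper bound on the profile.* The set $L_\alpha\cap\{|u|\ge\kappa^{-2}\}$ has the same support function as $L_\alpha$. Apply Theorem 4 to it, choosing $\eta=\eta(\varepsilon,\kappa)$ so that $w_\alpha-2\eta\ge w_\alpha/\beta$. Given $S$, use part (b) for $\Xi$ with $t=t_\alpha/S$, and then integrate over $S$:
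$$\alpha\ge\mathbb P(\langle X,U\rangle>t_\alpha)\ge(1-\varepsilon)\,\mathbb P(|AX|Z\ge\beta t_\alpha)-e^{-\delta d}.$$
By (3),
$$(1-\varepsilon)\Psi(\beta^2r_\alpha)\le\alpha+e^{-\delta d}.\tag{9}$$

*Step 3: a lower bound on the profile.* Let $A\succeq0$ have trace $\sqrt d$, and put $u=Ag$.

If $\|A\|_F\le d^{1/4}$, then $\langle\theta,u\rangle=g^\top Ag/|g|\to1$ in probability, uniformly in $A$. When (8) holds and $\langle\theta,u\rangle\ge1/\beta$,
$$\mathbb P(\langle X,u\rangle\ge r_\alpha/\beta^2\mid g)\ge D(r_\alpha\theta/\beta)\ge\alpha.$$

If $\|A\|_F>d^{1/4}$, then (S4) gives $|u|>2\kappa^2$ except with probability $4\kappa^2d^{-1/4}$. In that case $w_\alpha u\notin L_\alpha$, so $\mathbb P(\langle X,u\rangle>r_\alpha\mid g)>\alpha$.

Average over $g$ and use (2). For large $d$,
$$\Psi(r_\alpha/\beta^2)\ge(1-\varepsilon)\alpha.\tag{10}$$

*Step 4: all levels.* Consider the levels $\alpha_j=\beta^{-j}/2$ for $j\ge1$, stopping at the first one that is at most $e^{-\delta d}$. There are $O(d)$ of them, so (8) holds for all of them outside a set of exponentially small measure. Fix such a $\theta$ and $r>0$, and write $D=D(r\theta)\le1/2$.

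If $D<\alpha_1$, let $\alpha$ be the smallest level exceeding $D$. Then $\alpha\le\beta D+e^{-\delta d}$, and $r>r_\alpha/\beta$ by (8). Since $\Psi$ is nonincreasing, (9) gives
$$(1-\varepsilon)\Psi(\beta^3r)\le\beta D+2e^{-\delta d}.$$
This also holds if $D\ge\alpha_1$, because $\Psi\le1/2$.

If $D>e^{-\delta d}$, let $\alpha$ be the largest level below $D$. Then $D\le\beta\alpha$, and $r<\beta r_\alpha$ by (8). Hence (10) gives
$$(1-\varepsilon)D\le\beta\,\Psi(r/\beta^3).$$
Starting from a smaller $\varepsilon$ and decreasing $\delta$ completes the proof. ∎

## E Proof of Theorem 3

*(ii) implies (i).* Let $r=\|M\|_F/\sqrt d$, so that $|M\theta|-r\to0$ in probability. By Theorem 1 for $M^{-1}X$ and by (2), we must show that
$$\inf_B\mathbb P(|BX|Z\ge1)-\bar\Phi(r)\to0.$$
Here $B=AM^{-1}$ with $A\succeq0$ and $\operatorname{tr}A=\sqrt d$.

For $A=\sqrt d\,M^\top M/\|M\|_F^2$, condition (4) gives $|BX|-1/r\to0$ in probability. This proves the upper bound.

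For the lower bound, fix a large $R$. If $\|B\|_F>R$, then (S4) and Assumption 1 give
$$\mathbb P(|BX|Z\ge1)\ge\tfrac12-R^{-1/2}-\Omega(R^{-1/2}).$$
Otherwise, obtain $B_1$ from $B$ by deleting the singular values above $N/\sqrt d$. The deleted values sum to at most $R^2\sqrt d/N$. Hence
$$\|B_1\|_F\ge\frac{\operatorname{tr}(B_1M)}{\|M\|_F}\ge\frac{1-R^2\|M\|/N}{r}.$$
We have $|BX|\ge|B_1X|$. By (4), $|B_1X|^2-\|B_1\|_F^2\to0$ in probability, uniformly in $B$. Let $d$, $N$ and $R$ tend to infinity in that order.

*(i) implies (4).* Every $Q$ in (4) is a convex combination of orthogonal projections, so consider projections $\Pi$ of rank $k$. Since $\mathbb E\big||\Pi X|^2-k\big|\le2k$, it suffices to treat subsequences with $k/d\to\tau>0$.

Take $M=c\{\Pi+\epsilon(I-\Pi)\}$, and use the direction $\vartheta=\Pi\theta/|\Pi\theta|$ in Definition 1. For $0<t<c\sqrt\tau$, (i) gives
$$\liminf\mathbb P(\langle X,\vartheta\rangle\ge t)\ge\bar\Phi\big(c\sqrt{\tau+\epsilon^2}\big).$$
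Let $\epsilon\downarrow0$ and $c\sqrt\tau\downarrow t$, and then integrate over $t>0$. Fatou's lemma gives $\liminf\mathbb E\langle X,\vartheta\rangle_+\ge\mathbb EZ_+$.

With $T=|\Pi X|/\sqrt k$, we have $\mathbb E\langle X,\vartheta\rangle_+=(1+o(1))\,\mathbb ET\,\mathbb EZ_+$ and $\mathbb ET^2=1$. Therefore $\mathbb E(T-1)^2\to0$, and (4) follows.

*(i) implies symmetry.* By Theorem 1, $\Psi(r)\to\bar\Phi(r)$ for $r>0$. Let $V$ be any finite linear combination of the scores. Taking $A=I/\sqrt d$ in Definition 2 and using (4) gives $\mathbb P(V+Z\ge r)\ge\bar\Phi(r)$.

Let $r\downarrow0$ and replace $V$ by $\pm tV$. This shows that $\mathbb E\Phi(tV)=1/2$ for all $t$. Differentiating gives $\mathbb E[Ve^{-t^2V^2/2}]=0$. By uniqueness of Laplace transforms, $V$ is symmetric. The Cramér–Wold theorem completes the proof. ∎

## F Details for the examples

**Example 2.** Condition on $(S_{obs},\gamma_{obs})$. Let $w_p$ and $w_p'$ be the averages of $\dot\gamma$ and $\dot\gamma_{obs}$ over the $p$th grid interval. Divide the $p$th feature by $\sqrt{w_p'}$. The test point becomes $S_{obs}\,g$. The model becomes $S\Xi$ with $\Xi_p=\sqrt{w_p/w_p'}\,Z_p$, which satisfies Assumption 2. Moreover,
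$$r^q\,\mathbb P(S|A\Xi|Z\ge r)=\mathbb E\min(r,|A\Xi|Z_+)^q.$$
As $r\to\infty$, the truncation is negligible uniformly over $d$ and $\|A\|_F\le R$. For $\|A\|_F>R$, (S4) bounds the expectation below by $c\min(r,R)^q$. The choice $A=I/\sqrt d$ gives a bounded value. Hence
$$r^q\Psi(r)=\mathbb EZ_+^q\,\inf_A\mathbb E|A\Xi|^q+o(1).$$

Jensen's inequality, given $\gamma$, yields $\mathbb E|A\Xi|^q\ge\mathbb E\big(\sum_pA_{pp}^2w_p/w_p'\big)^{q/2}$. Equality holds asymptotically for diagonal $A$ with entries $O(d^{-1/2})$.

Write $A_{pp}=a_p\sqrt{w_p'/d}$ and view $(a_p)$ as a step function $a$. The sum equals $\int a^2d\gamma$. The trace constraint becomes $\int a\sqrt{\dot\gamma_{obs}}=1+o(1)$, uniformly in $a\ge0$. Approximation by continuous $a$ gives the matching upper bound. Now apply Theorem 2 at $r=S_{obs}|g|$.

**Example 3.** Each coordinate has cumulant function
$$\Lambda(t)=t^2/4+\log\cosh(t/\sqrt2),$$
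which is less than $t^2/2$ for $t\ne0$. Chernoff's bound gives $D(x)\le\exp\{-\sum_p(x_p^2-\Lambda(x_p))\}$. For $x=\rho\sqrt d\,\theta$, the sum divided by $d$ tends in probability to $\rho^2-\mathbb E\Lambda(\rho Z)>\rho^2/2$.

On the other hand, $\mathbb E|AX|^2=\|A\|_F^2\ge1$ and $\mathbb E|AX|^4\le3\|A\|_F^4$. The Paley–Zygmund inequality gives $\Psi(r)\ge c_s\bar\Phi(r/s)$ for every $s\in(0,1)$. Thus
$$\Psi\big((1+\varepsilon)\rho\sqrt d\big)\ge\exp\{-(1+\varepsilon)^2\rho^2d/2-o(d)\},$$
and the claim follows for small $\varepsilon$.

**Example 4.** Take $u_p=\operatorname{sign}(\theta_p)/\sqrt d$. Then $\langle2\theta,u\rangle\to2\sqrt{2/\pi}>3/2$. Hence $D(2\theta)\le\bar\Phi(1/(2b))$ with probability tending to one.

Now let $A\succeq0$ have trace $\sqrt d$, put $s=\|A\|_F$, and take $b\le1/2$. Jensen's inequality gives $\mathbb E|AX|\ge1/2$, while $\mathbb E|AX|^2=s^2$. Hence $\mathbb P(|AX|Z\ge2)\ge\bar\Phi(8)/(16s^2)$. If $s\ge64/b$, then (S4) and the Gaussian component of $X$ give $\mathbb P(|\langle X,Ag\rangle|\le2)\le1/2$, so that $\mathbb P(|AX|Z\ge2)\ge1/4$. Therefore $\Psi(2)\ge cb^2$, which exceeds $\bar\Phi(1/(2b))$ for small $b$.

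## References

Brazitikos, S., Giannopoulos, A. and Pafis, M. (2024). Half-space depth of log-concave probability measures. *Probab. Theory Related Fields* 188.

Brazitikos, S. and Pafis, M. (2026). Many facets in random polytopes from product and log-concave measures. arXiv:2608.26692.

Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. *Ann. Inst. Statist. Math.* 66.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. *Bernoulli* 17.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

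Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.

Jiang, H., Lee, Y. T. and Vempala, S. (2019). A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *Proc. STOC*.

Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth. arXiv:1310.0045.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* 41.

Massé, J.-C. and Theodorescu, R. (1994). Halfplane trimming for bivariate distributions. *J. Multivariate Anal.* 48.

Milman, V. and Pajor, A. (1989). Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. *Lecture Notes in Math.* 1376.

Nagy, S., Schütt, C. and Werner, E. (2019). Halfspace depth and floating body. *Stat. Surv.* 13.

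Pafis, M. (2026). Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Singha, S., Kratz, M. and Vadlamani, S. (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.

Straszewicz, S. (1935). Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math.* 24.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians*, Vol. 2.

Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math.* 354.

Yeon, H., Dai, X. and López-Pintado, S. (2025). Regularized halfspace depth for functional data. *J. R. Stat. Soc. B* 87.

Zhao, W., Xu, Z., Yang, Y. and Wu, W. (2019). Model-based statistical depth with applications to functional data. arXiv:1909.12412.

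Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28.
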